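\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\opt}{\operatorname{OPT}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bv}[1]{\|#1\|_{\mathrm{BV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Continuity and Volume Optimality in Conformal Prediction:\\ One Extra Interval per Covariate}
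\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Shan, Srinivas and Vijayaraghavan (2025) construct conformal prediction sets that are as small as the best union of $k$ intervals, up to a slack in coverage. Their sets can jump under an arbitrarily small change of the data or of the covariate. We ask how many intervals are needed to remove the jumps. For continuity in the data, the answer is an impossibility result. If $k\ge2$, a continuous rule with the guarantees of their dynamic program must output, on some sample of size $n$, one interval for each of the $\lceil(1-\alpha)n\rceil$ points it has to cover. For continuity in a $d$-dimensional covariate, there is a sharp threshold at $k+d$ intervals when $k\ge 2$ and the slack is small. With fewer, a continuous band can lose an arbitrarily large factor in volume, and with $k+d$ it loses at most a factor $d+1$. Moreover, $k+2d+4$ intervals with continuous endpoints always suffice for volume optimality, however small the slack. The constructions assume only that the conditional distribution is weakly continuous in the covariate. They can be conformalized to give finite-sample marginal coverage, and conditional guarantees wherever the conditional CDF is well estimated.
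\end{abstract}

\section{Introduction}

A conformal predictor turns labeled observations $(X_1,Y_1),\dots,(X_n,Y_n)$ into a band $x\mapsto\widehat C(x)\subset\R$ such that
\[
\PP\left(Y_{n+1}\in\widehat C(X_{n+1})\right)\ge1-\alpha
\]
whenever the observations are exchangeable \citep{vovk}. To give the band a guarantee on its size as well, \citet{gao} compare it with the class $\calC_k$ of unions of at most $k$ intervals, through the benchmark
\[
\opt_k(P,t)=\inf\{\vol(C):C\in\calC_k,\ P(C)\ge t\}.
\]
Here $\vol$ is Lebesgue measure. Given a good estimate of the conditional distribution $P_x$ of $Y$ given $X=x$, their dynamic program produces a set of volume at most $\opt_k(P_x,1-\alpha+\epsilon)$ for a small slack $\epsilon$. The optimal set need not be unique, and $P_x$ need not have a density.

This optimization is carried out separately at each $x$. When one mode of $P_x$ becomes more economical than another, an interval vanishes from one place and appears in the other. Two almost identical covariates, or two almost identical data sets, then receive very different predictions. Bands bounded by two fixed conditional quantiles \citep{romano,dcp} are as continuous as the fitted quantiles, but they are not volume optimal. Continuity and a small number of intervals are both part of what makes a band readable, so it is natural to ask for both.

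\medskip
\noindent{\bf Question:} {\em If a prediction set must vary continuously with its input, how many intervals does it need in order to compete in volume with the best union of $k$ intervals?}
\medskip

To our knowledge this question has not been studied. Optimality theory for highest-density sets \citep{lei,izbicki,ohn} imposes regularity conditions under which the optimal set is unique, and it places no limit on the number of intervals. The closest work we know is in computational geometry. There, \citet{hoog} determine the cost of moving $k$ covering disks continuously along a one-parameter motion of points. Appendix~\ref{sec:related} gives a fuller comparison.

\subsection{Our Results}

\paragraph{An Impossibility Result.}
Let $k\ge2$. A rule that is continuous in the sample and has the guarantees of the dynamic program exists if and only if it may use $(1-\alpha)n$ intervals, which is enough to list the covered points (Theorem~\ref{thm:sample}). If the input is a distribution and the number of intervals is any finite constant, the infimum of the achievable volume ratios is exactly $\alpha/\epsilon$. Against a single interval ($k=1$), the critical slack is exactly $\alpha/2$, the slack of the equal-tailed interval (Theorem~\ref{thm:rule}).

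\paragraph{One Interval per Covariate.}
Our main result is that the obstruction disappears along any $d$-dimensional family of distributions, at a cost that is additive in $d$ and independent of the slack. For continuous bands with $K$ intervals, Theorems~\ref{thm:lower} and~\ref{thm:upper} give the following worst-case ratios to $\opt_k(P_x,1-\alpha+\epsilon)$.
\begin{center}
\begin{tabular}{ll}
\toprule
Number of intervals & Volume ratio\\
\midrule
$K<k+d$ & unbounded (for $k\ge2$ and small $\epsilon$)\\
$K=k+d$ & at most $d+1$\\
$K=k+d+2+j$, \ $1\le j\le d+2$ & at most $(d+2)/j$\\
$K=k+2d+4$ & at most $1$\\
\bottomrule
\end{tabular}
\end{center}
If the distributions have atoms, the upper bounds carry an arbitrarily small additive term.

\paragraph{Continuous Conformal Bands.}
We apply the construction to an estimated conditional CDF and calibrate it. The resulting band is bounded by continuous functions of $x$. It has marginal coverage, conditional coverage and conditional restricted volume optimality, under an assumption of the same form as in \citet{gao} (Theorem~\ref{thm:conformal}).

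\subsection{Paper Organization}

Section~\ref{sec:unsup} treats continuity in the sample and in the distribution. Section~\ref{sec:sup} treats continuity in the covariate. Related work is discussed in Appendix~\ref{sec:related}, and Appendix~\ref{sec:proofs} contains all proofs.

\section{Unsupervised Setting}\label{sec:unsup}

\subsection{Continuous Prediction Sets}

Fix $0<\epsilon<\alpha<1$. Throughout, $k$ is the number of intervals in the benchmark and $K$ is the number available to the method. We call a set $C$ \emph{$\rho$-competitive} for $P$ if
\[
P(C)\ge1-\alpha\qquad\text{and}\qquad\vol(C)\le\rho\,\opt_k(P,1-\alpha+\epsilon).
\]
The case $\rho=1$ is the restricted volume optimality of \citet{gao}.

Let $x\mapsto C(x)$ map a metric space to bounded sets in $\calC_K$. We call it \emph{continuous} if $\vol(C(x')\triangle C(x))\to0$ as $x'\to x$. We say that it has \emph{continuous endpoints} if
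\[
C(x)=\bigcup_{j=1}^K[a_j(x),b_j(x)]
\]
for continuous functions $a_j\le b_j$. These intervals may overlap or shrink to points. The second property implies the first. All our lower bounds assume only the first, and all our constructions have the second.

\subsection{Impossibility of Continuity in the Data}

Let $\PP_n$ be the empirical distribution of $Y_1,\dots,Y_n$. On every sample, the dynamic program of \citet[Proposition 2.3]{gao} returns a set $C\in\calC_k$ with
\begin{equation}\label{eq:dp}
\PP_n(C)\ge1-\alpha\qquad\text{and}\qquad\vol(C)\le\opt_k(\PP_n,1-\alpha+\gamma).
\end{equation}
One might expect the slack $\gamma$, together with a few spare intervals, to leave room for interpolating across the jumps. It does not.

\begin{theorem}\label{thm:sample}
Let $k\ge2$, $n\ge2$ and $\gamma\in[0,\alpha]$. A continuous map $C:\R^n\to\calC_K$ that satisfies \eqref{eq:dp} on every sample exists if and only if $K\ge(1-\alpha)n$.
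\end{theorem}

The purpose of restricting to few intervals is that $\PP_n$ and $P$ agree on $\calC_K$ up to an error of order $\sqrt{K/n}$. Continuity forces $K$ into the range where this error does not vanish.

The proof is a fixed point argument. Given a set $U\subset[0,1]$, an adversary spreads the data over the complement of $U$, and the rule responds with a set. The unions of at most $K$ intervals in $[0,1]$ form a topological ball, so for some $U$ the response is $U$ itself. In effect, a continuous rule has to announce its prediction before the data are chosen.

\subsection{The Exact Cost of Continuity}

The same argument identifies what continuous rules can achieve. A \emph{rule with $K$ intervals} assigns a set in $\calC_K$ to every distribution on $\R$. We give the distributions the topology of weak convergence.

\begin{theorem}\label{thm:rule}
The following statements hold.
\begin{enumerate}
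\item Let $k\ge2$. If $\rho<\alpha/\epsilon$, then for every $K$, no continuous rule with $K$ intervals is $\rho$-competitive for all $P$. If $\rho>\alpha/\epsilon$, then for some $K$ there is such a rule, with continuous endpoints.
\item Let $k=1$. If $\epsilon<\alpha/2$, then for every $K$, no continuous rule with $K$ intervals is $1$-competitive for all $P$. If $\epsilon>\alpha/2$, there is such a rule with $K=1$ and continuous endpoints.
\end{enumerate}
In both negative cases there is a family $(P_x)_{x\in[0,1]^{2K}}$, continuous in total variation and with uniformly bounded densities, for which no continuous map $x\mapsto C(x)\in\calC_K$ meets the requirement at every $x$.
\end{theorem}

The hard family has $2K$ parameters, so its dimension grows with the number of intervals. In regression the dimension is fixed, and this is what makes a positive result possible.

\section{Supervised Setting}\label{sec:sup}

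\subsection{Problem Setting}

Let the covariate space be $[0,1]^d$, and let $x\mapsto P_x$ be a weakly continuous family of distributions on $\R$. A \emph{band with $K$ intervals} is a map $C:[0,1]^d\to\calC_K$. We seek a continuous band such that $C(x)$ is $\rho$-competitive for $P_x$ at every $x$. For now the family is known. In Section~\ref{sec:conformal} it is replaced by an estimate.

\subsection{A Sharp Threshold at \texorpdfstring{$k+d$}{k+d} Intervals}

\begin{theorem}\label{thm:lower}
Let $k\ge2$, $1\le r\le d$, $\rho\ge1$ and $\epsilon<\min\{\frac{\alpha}{r+1},\frac{1-\alpha}{k-1}\}$. There are a constant $c>0$ and a family $(P_x)_{x\in[0,1]^d}$, Lipschitz in total variation and with densities at most $1$, such that the following hold for every continuous band $C$ with fewer than $k+r$ intervals.
\begin{enumerate}
\item At some $x$, the set $C(x)$ is not $\rho$-competitive for $P_x$.
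\item If $\vol(C(x)\triangle C(x'))\le L\|x-x'\|_\infty$ for all $x,x'$, then this failure occurs on a set of covariates of Lebesgue measure at least $c(1+L)^{-r}$.
\end{enumerate}
\end{theorem}

Taking $r=d$ shows that $k+d$ intervals are necessary for any finite ratio. The second part shows that the failure can be confined to rare covariates only by making the band very steep. The next theorem gives the matching upper bound, and then reduces the ratio to one.

\begin{theorem}\label{thm:upper}
Let $k,d\ge1$, and let $(P_x)_{x\in[0,1]^d}$ be weakly continuous. Suppose that
\begin{equation}\label{eq:pairs}
(K,\rho)=(k+d,\ d+1)\qquad\text{or}\qquad(K,\rho)=\left(k+d+2+j,\ \frac{d+2}{j}\right),\quad j\in\{1,\dots,d+2\}.
\end{equation}
For every $\eta>0$ there is a band with $K$ intervals and continuous endpoints such that, for all $x$,
\begin{enumerate}
\item $P_x(C(x))\ge1-\alpha$;
\item $\vol(C(x))\le\rho\,\opt_k(P_x,1-\alpha+\epsilon)+\eta$.
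\end{enumerate}
If no $P_x$ has an atom, one can take $\eta=0$.
\end{theorem}

\begin{remark}
For $\rho=1$, linear growth in $d$ is necessary even when the slack is not small. By Theorem~\ref{thm:rule}, more than $d/2$ intervals are needed for every $\epsilon<\alpha$ if $k\ge2$, and for every $\epsilon<\alpha/2$ if $k=1$. On the other hand, only the number of parameters of the family matters. In a single-index model one applies Theorem~\ref{thm:upper} to the index, and $k+6$ intervals give $\rho=1$.
\end{remark}

\subsection{Construction of Continuous Bands}\label{sec:construction}

We describe the construction for $\rho=1$. It has three steps.

\paragraph{Step 1: A quantile grid.}
Fix an integer $N$ and put $M=N+3$. For a distribution $P$ with quantile function $Q$, let
\begin{equation}\label{eq:grid}
y_i=M\int_{(i+1)/M}^{(i+2)/M}Q(u)\,du\quad(0\le i\le N),\qquad q_i=y_i-y_{i-1}\ge0\quad(1\le i\le N).
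\end{equation}
Let $T:[0,N]\to\R$ interpolate the values $T(i)=y_i$ linearly. We identify $z\in\R^N$ with the step function that equals $z_i$ on the \emph{cell} $(i-1,i)$ and vanishes outside $[0,N]$. For a step function $f$, let $\bv f$ be the sum of the absolute values of its jumps. Up to null sets, a finite union of intervals $U$ has $\bv{\one_U}/2$ components.

For $U\subset[0,N]$, the prediction set $T(U)$ has volume $\ip q{\one_U}=\int_Uq$, and its coverage is at least about $\vol(U)/M$. We take $M$ of order $K/\epsilon$ and look for a set $U$ of length $m$, where the integer $m$ is slightly larger than $(1-\alpha)M$.

\paragraph{Step 2: A convex relaxation.}
Let $q(x)$ be the vector \eqref{eq:grid} for $P_x$, and let $\tilde q$ be a Lipschitz approximation of the map $q$. Draw a small random vector $\xi$, the same for all $x$. For a small $\tau>0$, solve
\[
z(x)=\argmin\left\{\ip{\tilde q(x)+\xi}{z}+\frac\tau2\|z\|_2^2\ :\ z\in[0,1]^N,\ \sum_iz_i=m,\ \bv z\le2(k+d+2)\right\}.
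\]
The solution is continuous in $x$. Call a maximal run of cells on which $z$ takes one value in $(0,1)$ a \emph{fractional plateau}, and let $p(z)$ be their number. A generic $d$-dimensional family of linear objectives selects only faces of dimension at most $d$. As a result, $p(z(x))\le d+2$ at every $x$.

\paragraph{Step 3: Rounding with a tilted threshold.}
For a continuous, strictly increasing $h:[0,N]\to[0,1]$, let
\begin{equation}\label{eq:round}
R(z,h)=\{u\in[0,N]:z(u)>h(u)\}.
\end{equation}
This set fills each fractional plateau from the left, and it remains continuous in $z$ when plateaus merge or split. We use $h_a(u)=(u/N)^a$, with $a>0$ chosen so that the set has length $m$, and call the result $R^*(z)$. The band is the image under $T$ of $R^*(z(x))$, after a small perturbation that makes its endpoints continuous.

\medskip
Rounding adds at most $d+2$ intervals, and it may increase the volume. The value of the relaxation is convex in the budget of intervals. We use this to show that the increase is no larger than the volume saved in Step 2 by raising the budget from $k$ to $k+d+2$. This accounts for the total of $k+2d+4$.

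\subsection{Conformalization and Theoretical Guarantees}\label{sec:conformal}

Let $(X_i,Y_i)$, $1\le i\le2n+1$, be i.i.d.\ in $[0,1]^d\times\R$. In this section the true conditional distribution $P_x$ need not be continuous in $x$. We estimate it by $\widehat P_x$ using the first $n$ pairs, and all probabilities below are conditional on these pairs. We require $x\mapsto\widehat P_x$ to be weakly continuous, as it is for a weighted empirical distribution with continuous weights.

Fix $(K,\rho)$ as in \eqref{eq:pairs}, and fix $\eta,\delta,\gamma>0$ with $4\delta+\gamma+n^{-1}\le\alpha$. The procedure is as follows.
\begin{enumerate}
\item Apply Theorem~\ref{thm:upper} to $(\widehat P_x)$ with miscoverage $\alpha'=\alpha-3\delta-n^{-1}$ and slack $\gamma$, obtaining a band $S$.
\item Let $\widehat r$ be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest of the scores $\operatorname{dist}(Y_i,S(X_i))$, $n<i\le2n$.
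\item Output $\widehat C(x)=\{y:\operatorname{dist}(y,S(x))\le\widehat r\}$.
\end{enumerate}

\begin{assumption}\label{as:cdf}
The set $\mathcal G=\{x:\sup_{C\in\calC_K}|\widehat P_x(C)-P_x(C)|\le\delta\}$ satisfies $\PP(X_{2n+1}\in\mathcal G)\ge1-\delta$.
\end{assumption}

This is Assumption 3.2 of \citet{gao}, stated for the fitted estimate and with $K$ in place of $k$. The supremum over $\calC_K$ is at most $\lceil K/k\rceil$ times the supremum over $\calC_k$.

\begin{theorem}\label{thm:conformal}
The band $\widehat C$ has $K$ intervals with continuous endpoints, and $\PP(Y_{2n+1}\in\widehat C(X_{2n+1}))\ge1-\alpha$. Under Assumption~\ref{as:cdf} it also has the following properties.
\begin{enumerate}
\item Conditional coverage: $P_x(\widehat C(x))\ge1-\alpha$ for all $x\in\mathcal G$.
\item Conditional restricted volume optimality: with probability at least $1-e^{-2n\delta^2}$, simultaneously for all $x\in\mathcal G$,
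\[
\vol(\widehat C(x))\le\rho\,\opt_k\left(P_x,1-\alpha+\tfrac1n+4\delta+\gamma\right)+\eta.
\]
\end{enumerate}
In particular $\rho=1$ when $K=k+2d+4$. If no $\widehat P_x$ has an atom, one can take $\eta=0$.
\end{theorem}

\section{Conclusion}

The cost of making a small prediction set continuous is governed by the dimension of its input. With $n$ data points as input, the set needs order $n$ intervals. With $d$ covariates, $k+d$ intervals are necessary and sufficient for a bounded volume ratio (for $k\ge2$ and small slack), and $k+2d+4$ give ratio one.

Two questions remain open. First, we locate the number of intervals needed for ratio one only between $k+d$ and $k+2d+4$. Second, our construction gives no bound on the modulus of continuity, because $\tau$ is chosen by a compactness argument. It would be useful to match the second part of Theorem~\ref{thm:lower} with bands that have a prescribed Lipschitz constant.

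\appendix

\section{Related Work}\label{sec:related}

\paragraph{Comparison to \citet{gao} and \citet{zhang}.}
The benchmark $\opt_k$, the slack in coverage and the use of a quantile grid come from \citet{gao}, and the proof of Theorem~\ref{thm:conformal} follows their calibration argument. Their impossibility theorem is statistical, and restricting the benchmark to $\calC_k$ removes it. Ours concern that restricted benchmark and hold even when the distribution is known. \citet{zhang} impose a budget of intervals in ordinal classification, and they address the fact that the optimal sets are not nested across coverage levels. Both papers optimize separately at each covariate.

\paragraph{Comparison to \citet{hoog}.}
In the topological stability framework of \citet{meulemans}, these authors cover moving points in the plane by $k$ continuously moving disks. For the sum of the radii they prove that the best ratio is $2$ for all $k\ge2$. In their model every point is covered, no extra disks are allowed, and the solution is chosen along a single path. The last feature corresponds to $d=1$. We allow a fraction $\alpha$ of the mass to go uncovered, and Theorem~\ref{thm:lower} shows that the ratio with $k$ intervals is then unbounded already for $d=1$. Our subject is the trade-off between extra intervals and the dimension of the input.

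\paragraph{Comparison to highest-density methods.}
\citet{lei}, \citet{izbicki} and \citet{ohn} estimate level sets of a regular density, and the last of these gives minimax rates for conditional coverage and excess mass. As \citet{ohn} notes, for a scalar response the margin condition used there excludes covariates at which the level set changes topology. Theorem~\ref{thm:upper} permits such changes, as well as atoms, flat densities and ties between optimal sets.

\paragraph{Other Related Work.}
Continuous near-optimal selection from a nonconvex class is known to fail in approximation theory; see \citet{kainen}. The role of the dimension of the parameter space in selection problems goes back to \citet{michael}. \citet{soloff} stabilize the argmax by enlarging its output, and \citet{chase} use the Poincar\'e--Miranda theorem for lower bounds on replicable learning. Among our tools, the first part of Lemma~\ref{lem:moment} is a form of the classical solution of the Markov moment problem \citep{krein}. Lemma~\ref{lem:select} is a general position argument, and our count of fractional plateaus adapts the usual count of fractional coordinates in linear programming. We prove these facts in the form we need.

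\section{Proofs}\label{sec:proofs}

The auxiliary lemmas are proved in Appendix~\ref{sec:lemmas}.

\subsection{Proof of Theorem~\ref{thm:sample}}

Let $\calU_K$ be the space of unions of at most $K$ intervals in $[0,1]$, modulo null sets, with the metric $\vol(U\triangle U')$. Let $\calM(f)=(\int_0^1u^jf(u)\,du)_{j=0}^{2K-1}$, and write $\calM(U)$ for $\calM(\one_U)$.

\begin{lemma}\label{lem:moment}
\begin{enumerate}
\item The map $\calM$ is a homeomorphism from $\calU_K$ onto a compact convex set $\calB\subset[0,1]^{2K}$.
\item For every $\zeta>0$ there are continuous functions $e_1<\dots<e_{2K}$ from $\calU_K$ to $(0,1)$ such that every $U$ is within distance $\zeta$ of $\bigcup_j[e_{2j-1}(U),e_{2j}(U)]$.
\end{enumerate}
\end{lemma}

For $\Lambda>0$ and $U\in\calU_K$, let $G_U$ be the distribution on $[0,1]$ with density
\[
\frac{1+\Lambda\one_{[0,1]\setminus U}}{1+\Lambda(1-\vol(U))}.
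\]
This density lies between $1/(1+\Lambda)$ and $1+\Lambda$, and $U\mapsto G_U$ is continuous in total variation. Let $U\mapsto C_U\in\calC_K$ be any continuous map. By Lemma~\ref{lem:moment} and Brouwer's theorem, some $U$ satisfies $C_U\cap[0,1]=U$ up to a null set. At this \emph{fixed point},
\[
G_U(C_U)=G_U(U)=\frac{\vol(U)}{1+\Lambda(1-\vol(U))}.
\]
Hence, for every $\beta>0$,
\begin{equation}\label{eq:fixed}
G_U(C_U)\ge\beta\quad\Longrightarrow\quad\vol(C_U)\ge\vol(U)\ge1-\frac1{\beta\Lambda}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
If $K\ge(1-\alpha)n$, output the first $\lceil(1-\alpha)n\rceil$ observations as intervals of length zero.

Suppose instead that $\beta=1-\alpha-K/n$ is positive and that a continuous map satisfying \eqref{eq:dp} exists. Take $\Lambda>(n-1)/\beta$. Let $Y_i(U)$ be the $(i-\frac12)/n$ quantile of $G_U$. It is continuous in $U$ because the density is bounded below. Let $C_U$ be the output on this sample, and take a fixed point $U$.

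An interval that contains $s$ sample points has $G_U$-mass at least $(s-1)/n$. Summing over the components of $C_U$ gives $G_U(C_U)\ge\PP_n(C_U)-K/n\ge\beta$. By \eqref{eq:fixed}, $\vol(C_U)>1-1/(n-1)$. On the other hand, deleting the largest gap from the range of the sample leaves two intervals that cover every point and have total length at most $1-1/(n-1)$. This contradicts \eqref{eq:dp}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rule}}

\begin{proof}[Proof of Theorem~\ref{thm:rule} (negative statements)]
It suffices to give a hard family $(P_U)$ indexed by $\calU_K$. To index it by $[0,1]^{2K}$, project $x$ onto $\calB$ and apply $\calM^{-1}$. A continuous band on the cube, restricted to $\calB$, then gives a continuous map $U\mapsto C_U$. So does a continuous rule. Suppose that every $C_U$ meets the requirement, and take a fixed point $U$.

\emph{The case $k\ge2$.} For $w\in(0,1-\alpha)$ let
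\[
P_U=w\,\mathrm{Unif}[-1/\Lambda,0]+(1-w)G_U,\qquad\beta=\frac{1-\alpha-w}{1-w},\qquad\theta=\frac{1-\alpha+\epsilon-w}{1-w}.
\]
As $w\uparrow1-\alpha$ we have $\theta\to\epsilon/\alpha$, so we may fix $w$ with $\rho\theta<1$. Coverage gives $G_U(C_U)\ge\beta$, and so $\vol(C_U)\ge1-1/(\beta\Lambda)$.

View $[0,1]$ as a circle. A uniformly random arc of length $\theta$ has expected $G_U$-mass $\theta$, so some such arc has mass at least $\theta$. Its union with $[-1/\Lambda,0]$ lies in $\calC_2$, since an arc that wraps around contains $0$. This union has $P_U$-mass at least $1-\alpha+\epsilon$. Therefore
\[
1-\frac1{\beta\Lambda}\le\rho\left(\theta+\frac1\Lambda\right),
\]
which is false for large $\Lambda$.

\emph{The case $k=1$.} Let $P_U=G_U$ and $s=\alpha/2-\epsilon>0$. At the fixed point, coverage gives $G_U([0,1]\setminus U)\le\alpha$. The density on $U$ is at most $1$, so
\[
G_U([0,s])+G_U([1-s,1])\le2s+\alpha=2(\alpha-\epsilon).
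\]
Deleting the lighter of these two ends shows that $\opt_1(G_U,1-\alpha+\epsilon)\le1-s$. For large $\Lambda$ this contradicts \eqref{eq:fixed} with $\beta=1-\alpha$.
\end{proof}

The positive statements use the grid \eqref{eq:grid}.

\begin{lemma}\label{lem:grid}
The average of $Q$ over a fixed nondegenerate compact subinterval of $(0,1)$ is weakly continuous in $P$. In particular, so is each $y_i$. Moreover:
\begin{enumerate}
\item If $U\subset[0,N]$ is a union of at most $K$ closed intervals, then $\vol(T(U))=\ip q{\one_U}$ and $P(T(U))\ge(\vol(U)-3K)/M$.
\item If $C\in\calC_k$ and $P(C)\ge t$, there is a union $V\subset[0,N]$ of at most $k$ intervals with integer endpoints such that $\vol(V)\ge tM-3k-2$ and $\ip q{\one_V}\le\vol(C)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rule} (positive statements)]
Let $k\ge2$ and $N=K^2$. Split $[0,N]$ into $K$ blocks of length $K$, and let $\ell_j=y_{jK}-y_{(j-1)K}$. Put
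\[
s=\left\lceil\frac{(1-\alpha)M}{K}\right\rceil+3,\qquad s'=\left\lceil\frac{(1-\alpha+\epsilon)M-3k-2}{K}\right\rceil-2k.
\]
For large $K$ we have $s<s'\le K$. Let $\ell^*$ be the $s$-th smallest of the $\ell_j$, and let $A$ be the sum of the $s$ smallest. Define
\[
C(P)=\bigcup_{j=1}^K\left[y_{(j-1)K},\ y_{(j-1)K}+\min\{\ell_j,\ell^*\}\right].
\]
This rule has continuous endpoints. It contains the images under $T$ of $s$ whole blocks, so it has coverage at least $1-\alpha$ by Lemma~\ref{lem:grid}. Its volume is $A+(K-s)\ell^*$.

For $t=1-\alpha+\epsilon$, the set $V$ of Lemma~\ref{lem:grid} contains at least $\vol(V)/K-2k$ whole blocks, hence at least $s'$. Thus $\opt_k(P,t)\ge A+(s'-s)\ell^*$. The rule is therefore $(K-s)/(s'-s)$-competitive, and this ratio tends to $\alpha/\epsilon$ as $K\to\infty$.

Now let $k=1$ and $\epsilon>\alpha/2$. Let $a$ and $b$ be the averages of $Q$ over $(\alpha-\epsilon,\alpha/2)$ and $(1-\alpha/2,1-\alpha+\epsilon)$. They are continuous in $P$. The interval $[a,b]$ contains $Q([\alpha/2,1-\alpha/2])$, so it has mass at least $1-\alpha$. If an interval $I$ has mass at least $1-\alpha+\epsilon$, then $Q^{-1}(I)$ contains $(\alpha-\epsilon,1-\alpha+\epsilon)$, and so $I\supset[a,b]$.
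\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the Poincar\'e--Miranda theorem \citep{kulpa}: if $f:[0,1]^r\to\R^r$ is continuous, and for each $i$ we have $f_i\ge0$ on $\{x_i=0\}$ and $f_i\le0$ on $\{x_i=1\}$, then $f$ has a zero.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
\mu=\min\left\{\frac{\alpha-\epsilon}{r},\frac{1-\alpha+\epsilon}{k}\right\},\qquad\theta=\frac{\mu-\epsilon}{3},\qquad B=\rho k+1,\qquad W=\frac B\theta.
\]
The condition on $\epsilon$ says that $\theta>0$. The family depends only on $x_1,\dots,x_r$, and we put $x_0=1/2$. The distribution $P_x$ is a mixture of uniform distributions on the following intervals, which we call clusters.
\begin{itemize}
\item There are $k-1$ \emph{fixed} clusters, each of width $1$ and mass $(1-\alpha+\epsilon-\mu)/(k-1)\ge\mu$.
\item There are $r+1$ \emph{competing} clusters, indexed by $i=0,\dots,r$. Cluster $i$ has mass $\mu$ and width $1+2W(x_i-\min_{0\le l\le r}x_l)$.
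\item There is one \emph{diffuse} cluster, of width $W$ and mass $\alpha-\epsilon-r\mu\ge0$.
\end{itemize}
The masses sum to one. The left endpoints do not depend on $x$, and they are spaced so that the gaps between clusters always exceed $B$. The densities are at most $1$, and $x\mapsto P_x$ is $L_0$-Lipschitz in total variation for some $L_0$. The fixed clusters and a narrowest competing cluster show that
\begin{equation}\label{eq:optk}
\opt_k(P_x,1-\alpha+\epsilon)\le k.
\end{equation}

Fix $x_{r+1},\dots,x_d$. We claim that some point of the resulting slice satisfies
\begin{equation}\label{eq:margin}
\vol(C(x))>B\qquad\text{or}\qquad P_x(C(x))<1-\alpha-\theta.
\end{equation}
Suppose not. Define the \emph{usage} of a cluster $J$ as $(\vol(C(x)\cap J)/\vol(J)-\theta)_+$. It is continuous in $x$, and it vanishes when $J$ has width at least $W$. Let $u_i$ be the usage of competing cluster $i$. Let $\underline u$ be the minimum of $u_0$ and the usages of the fixed clusters, and put $f_i=u_i-\underline u$ for $1\le i\le r$.

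If $x_i=0$, cluster $0$ has width $1+W$, so $\underline u=0$ and $f_i\ge0$. If $x_i=1$, cluster $i$ has width at least $1+W$, so $f_i\le0$. Hence there is a point at which $u_1=\dots=u_r=\underline u$.

If the common value is positive, $C(x)$ meets all $k+r$ fixed and competing clusters. No interval of length at most $B$ meets two clusters, so $C(x)$ has at least $k+r$ components, a contradiction. If the common value is zero, then at least $r+1$ of these clusters have zero usage, as does the diffuse cluster. Together they have mass at least $(r+1)\mu+\alpha-\epsilon-r\mu=\alpha+3\theta$, of which $C(x)$ covers at most $\theta$. This is again a contradiction, so \eqref{eq:margin} holds somewhere on the slice. With \eqref{eq:optk}, this proves the first part.

For the second part, $\vol(C(x))$ is $L$-Lipschitz and $P_x(C(x))$ is $(L+L_0)$-Lipschitz. Consider the relatively open set on which $\vol(C(x))>\rho k$ or $P_x(C(x))<1-\alpha$. The band fails on this set. The set contains every point within distance $\theta/(1+L+L_0)$ of a point that satisfies \eqref{eq:margin}. It therefore has measure at least $(\theta/(1+L+L_0))^r$ in every slice, and Fubini's theorem completes the proof.
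\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We need one lemma for the relaxation and one for the rounding.

\begin{lemma}\label{lem:select}
Let $\Pi\subset[0,1]^N$ be a nonempty polytope, let $c:[0,1]^d\to\R^N$ be continuous, and let $\zeta>0$. There is a continuous map $z:[0,1]^d\to\Pi$ such that, for every $x$, the point $z(x)$ lies in a face of dimension at most $d$ and minimizes $\ip{c'}{\cdot}$ over $\Pi$ for some $c'$ with $\|c'-c(x)\|_\infty\le\zeta$.
\end{lemma}

Call a fractional plateau \emph{extremal} if its value is above both neighboring values or below both, with the convention $z_0=z_{N+1}=0$.

\begin{lemma}\label{lem:round}
Let $z\in[0,1]^N$, and let $R=R(z,h)$ be as in \eqref{eq:round}.
\begin{enumerate}
\item The function $\one_R-z$ vanishes outside the fractional plateaus, and $\bv{\one_R-z}\le2p(z)$.
\item If some fractional plateau is extremal, then $\bv{\one_R}<\bv z+2p(z)$.
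\item On $\{z\in[0,1]^N:\sum_iz_i=m\}$, the set $R^*(z)$ is well defined up to null sets and is continuous in $z$.
\end{enumerate}
\end{lemma}

We also record how the dimension of a face limits $p(z)$. Suppose we add a small number $a_J$ to $z$ on each fractional plateau $J$. The vector stays in $[0,1]^N$, and $\bv z$ changes by $\sum_J\sigma_Ja_J$, where $\sigma_J=\pm2$ if $J$ is extremal and $\sigma_J=0$ otherwise. The sum of the coordinates changes by $\sum_J\vol(J)a_J$. A direction along which $z$ can move both ways within a polytope is parallel to every face that contains $z$. So if $z$ lies in a face of $\Pi$ of dimension at most $d$, counting linear equations gives the following.
\begin{itemize}
\item[(F1)] If $\Pi=\{z\in[0,1]^N:\sum_iz_i=m,\ \bv z\le2\kappa\}$, then $p(z)\le d+2$.
\item[(F2)] If $\Pi=\{z\in[0,1]^N:\bv z\le2k\}$, then either $p(z)\le d$, or $p(z)=d+1$ and some fractional plateau is extremal.
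\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:upper} (reduction to the grid)]
Let
\[
M=\left\lceil\frac{3K+3k+6}{\epsilon}\right\rceil,\qquad N=M-3,\qquad m=\lceil(1-\alpha)M\rceil+3K+3,\qquad\zeta=\frac{\eta}{4\rho N}.
\]
Then $m\le(1-\alpha+\epsilon)M-3k-2<N$. Let $q(x)$ and $T_x$ be the objects of Step 1 for $P_x$. They are continuous in $x$ by Lemma~\ref{lem:grid}. Define
\[
\psi(c)=\min\left\{\ip cz:z\in\{0,1\}^N,\ \sum_iz_i=m,\ \bv z\le2k\right\}.
\]
Clearly $|\psi(c)-\psi(c')|\le N\|c-c'\|_\infty$. Removing the rightmost cell of a set increases neither its number of intervals nor its cost under $q(x)$. Trimming the set $V$ of Lemma~\ref{lem:grid} to length $m$ in this way gives
\begin{equation}\label{eq:psi}
\psi(q(x))\le\opt_k(P_x,1-\alpha+\epsilon).
\end{equation}
Below we construct a continuous map $x\mapsto U(x)\subset[0,N]$ with at most $K$ intervals such that
\begin{equation}\label{eq:goal}
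\vol(U(x))\ge m-2\qquad\text{and}\qquad\ip{q(x)}{\one_{U(x)}}\le\rho\,\psi(q(x))+2\rho N\zeta.
\end{equation}

This suffices. The vectors $q(x)$ are uniformly bounded. By the second part of Lemma~\ref{lem:moment}, rescaled to $[0,N]$, we can replace $U(x)$ by a set $U'(x)$ with continuous endpoints, changing its length by at most $1$ and its cost by at most $\eta/2$. Then $C(x)=T_x(U'(x))$ has continuous endpoints. By Lemma~\ref{lem:grid} its coverage is at least $(m-3-3K)/M\ge1-\alpha$. The volume bound follows from \eqref{eq:psi} and \eqref{eq:goal}, since $2\rho N\zeta=\eta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} (the case $K=k+d+2+j$)]
Let $D=d+2$ and $\kappa=k+j$, so that $K=\kappa+D$ and $\rho=D/j\ge1$. Apply Lemma~\ref{lem:select} to the polytope in (F1), with objective $q(x)$ and precision $\zeta$. Set $U(x)=R^*(z(x))$. By (F1) and Lemma~\ref{lem:round}, this set is continuous in $x$, has length $m$, and satisfies $\bv{\one_{U(x)}}\le2\kappa+2D=2K$.

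It remains to bound its cost. Fix $x$, write $z=z(x)$ and $U=U(x)$, and let $c'$ be the objective that $z$ minimizes. For real $s\ge k$ define
\[
\phi(s)=\min\left\{\ip{c'}{z'}:z'\in[0,1]^N,\ \sum_iz'_i=m,\ \bv{z'}\le2s\right\}.
\]
This function is convex, since $\bv{\cdot}$ is convex. Also $\phi(k)\le\psi(c')$, and $\phi(\kappa)=\ip{c'}z\ge-N\zeta$ because $q(x)\ge0$.

Let $v=\one_U-z$, and let $w_i=\int_0^1v(i-1+u)\,du$ be its cell averages. Then $\sum_iw_i=0$, and $w_i=0$ whenever $z_i\in\{0,1\}$. Moreover,
\[
\bv w\le\int_0^1\sum_{i\in\mathbb Z}|v(i+u)-v(i-1+u)|\,du\le\bv v\le2D.
\]
So for small $t>0$, the vector $z-tw$ is feasible for $\phi(\kappa+tD)$. By convexity,
\[
\phi(\kappa)-t\ip{c'}w\ \ge\ \phi(\kappa+tD)\ \ge\ \phi(\kappa)-tD\,\frac{\phi(k)-\phi(\kappa)}{j}.
\]
Thus $\ip{c'}w\le\rho(\phi(k)-\phi(\kappa))$, and
\[
\ip{c'}{\one_U}=\phi(\kappa)+\ip{c'}w\le\rho\,\phi(k)-(\rho-1)\phi(\kappa)\le\rho\,\psi(c')+(\rho-1)N\zeta.
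\]
Replacing $c'$ by $q(x)$ changes the left side by at most $N\zeta$ and the right side by at most $\rho N\zeta$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} (the case $K=k+d$)]
Triangulate $[0,1]^d$ so finely that $q$ varies by at most $\zeta$, in the sup norm, on each simplex. For each vertex $\nu$, let $V_\nu$ be a set of cells that attains $\psi(q(\nu))$, and let $b_\nu(x)$ be the barycentric coordinate of $x$ at $\nu$. At each $x$, at most $d+1$ of these coordinates are positive, and one of them is at least $1/(d+1)$. Define the continuous functions
\[
g_i(x)=1-\max_\nu\Big(\min\{1,(d+1)b_\nu(x)\}\,\one\{i\in V_\nu\}\Big),\qquad c_i(x)=2N^2g_i(x)-1.
\]
Then $g_i(x)\in[0,1]$. The vector $g(x)$ vanishes on some $V_\nu$, and it equals $1$ outside $A(x)=\bigcup_{\nu:b_\nu(x)>0}V_\nu$.

Apply Lemma~\ref{lem:select} to the polytope in (F2), with objective $c(x)$ and precision $1/(2N)$. Then $z=z(x)$ minimizes $\ip{c(x)}{\cdot}$ up to an additive error of $1$. Comparing it with the indicator of a set $V_\nu$ on which $g(x)$ vanishes gives
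\[
\sum_iz_i\ge m-1+2N^2\ip{g(x)}z.
\]
In particular $\sum_iz_i\ge m-1$. Since $\sum_iz_i\le N$, we also get $z_i\le1/(2N)$ outside $A(x)$.

Let $h(u)=(1+u/N)/(2N)$ and $U(x)=R(z(x),h)$. This set is continuous in $x$ because $h$ is strictly increasing. Since $h\le1/N$, it contains every cell with $z_i>1/N$, so $\vol(U(x))\ge\sum_iz_i-1\ge m-2$. Since $h\ge1/(2N)$, it is contained in $A(x)$, so
\[
\ip{q(x)}{\one_{U(x)}}\le\sum_{\nu:b_\nu(x)>0}\ip{q(x)}{\one_{V_\nu}}\le(d+1)\big(\psi(q(x))+2N\zeta\big).
\]
This is \eqref{eq:goal}. Finally, in both cases of (F2), Lemma~\ref{lem:round} gives $\bv{\one_{U(x)}}<2k+2(d+1)$. The left side is an even integer, so $U(x)$ has at most $k+d$ intervals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} (removing $\eta$)]
Suppose that no $P_x$ has an atom. Weak convergence to a continuous CDF is uniform, so the CDFs of the $P_x$ form a compact set in the sup norm. Each of them is uniformly continuous. Hence there is $\omega>0$ such that every interval of length at most $\omega$ has mass at most $\epsilon/(2k)$ under every $P_x$.

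A bounded set in $\calC_k$ of mass at least $1-\alpha+\epsilon$ has a component of mass more than $\epsilon/k$, and so of length more than $\omega$. Shortening this component by $\omega$ shows that
\[
\opt_k(P_x,1-\alpha+\epsilon/2)\le\opt_k(P_x,1-\alpha+\epsilon)-\omega.
\]
Now apply the theorem with slack $\epsilon/2$ and $\eta=\omega$, and use $\rho\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conformal}}

\begin{proof}
We have $0<\gamma<\alpha'$, so Theorem~\ref{thm:upper} applies. Since $\alpha>1/n$, the rank that defines $\widehat r$ is at most $n$. If $S(x)=\bigcup_j[a_j(x),b_j(x)]$, then $\widehat C(x)=\bigcup_j[a_j(x)-\widehat r,b_j(x)+\widehat r]$, which has continuous endpoints. Marginal coverage follows from the exchangeability of the $n$ calibration scores and the test score.

For $x\in\mathcal G$ we have $P_x(\widehat C(x))\ge P_x(S(x))\ge1-\alpha'-\delta\ge1-\alpha$, which is the first property. By Assumption~\ref{as:cdf}, each calibration score is therefore zero with probability at least $1-\alpha'-2\delta=1-\alpha+n^{-1}+\delta$. By Hoeffding's inequality, with probability at least $1-e^{-2n\delta^2}$ the number of zero scores is at least $n(1-\alpha)+1\ge(n+1)(1-\alpha)$. On this event $\widehat r=0$, and for all $x\in\mathcal G$,
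\[
\vol(\widehat C(x))\le\rho\,\opt_k(\widehat P_x,1-\alpha'+\gamma)+\eta\le\rho\,\opt_k(P_x,1-\alpha'+\gamma+\delta)+\eta.\qedhere
\]
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:moment}, \ref{lem:grid}, \ref{lem:select} and~\ref{lem:round}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $\calB=\{\calM(f):0\le f\le1\}$, a convex subset of $[0,1]^{2K}$. Let $\Sigma=\{0<u_1<\dots<u_{2K}<1\}$. For $u\in\overline\Sigma$ put $U_u=\bigcup_j[u_{2j-1},u_{2j}]$ and $\Phi(u)=\calM(U_u)$. The map $u\mapsto U_u$ is continuous and onto $\calU_K$, so $\calU_K$ is compact.

Up to signs, the Jacobian of $\Phi$ is a Vandermonde matrix. So $\Phi$ is a local diffeomorphism on $\Sigma$, and $\Phi(\Sigma)\subset\operatorname{int}\calB$. If $u\in\partial\Sigma$, then, ignoring null sets, $\one_{U_u}$ changes value at most $2K-1$ times in $(0,1)$. Hence $U_u=\{\pi>0\}$ almost everywhere in $[0,1]$, for a nonzero polynomial $\pi$ of degree at most $2K-1$. Its indicator is the unique maximizer of $\int_0^1\pi f$ over $0\le f\le1$. Therefore $\Phi(u)\in\partial\calB$, and no other $f$ has the same moments.

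It follows that $\Phi:\Sigma\to\operatorname{int}\calB$ is a proper local homeomorphism, and so a covering map. The domain is connected and the target is convex, so it is a homeomorphism. The compact set $\Phi(\overline\Sigma)\subset\calB$ contains the dense subset $\operatorname{int}\calB$, so it equals $\calB$. Thus $\calM$ is a continuous bijection from the compact space $\calU_K$ onto $\calB$, which proves the first part.

For the second part, fix $b\in\operatorname{int}\calB$ and a small $s>0$. The point $(1-s)\calM(U)+sb$ lies in $\operatorname{int}\calB$, and we let $e(U)\in\Sigma$ be its preimage under $\Phi$. The map $e$ is continuous. Since $\calM^{-1}$ is uniformly continuous on $\calB$, we have $U_{e(U)}\to U$ uniformly as $s\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Under weak convergence, quantile functions converge almost everywhere and are uniformly bounded on compact subsets of $(0,1)$. Dominated convergence gives the continuity. We use below that $P(I)=\vol(Q^{-1}(I))$, and that $Q((i+1)/M)\le y_i\le Q((i+2)/M)$.

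For the first part, the volume identity holds because $T$ is nondecreasing with derivative $q$. Let $[a,b]$ be a component of $U$ with $b-a>3$, and put $i=\lceil a\rceil$ and $j=\lfloor b\rfloor$. The function $Q$ maps $[(i+2)/M,(j+1)/M]$ into $[y_i,y_j]\subset T(U)$. This interval of levels has length at least $(b-a-3)/M$ and lies in $[(a+1)/M,(b+1)/M]$. Different components thus give disjoint intervals of levels, and summing their lengths gives the bound.

For the second part, let $I$ be a component of $C$, and let $L_I/M$ be the length of the interval $Q^{-1}(I)\cap[1/M,1-1/M]$. Then $\sum_IL_I\ge tM-2$. If $L_I>3$, this interval contains at least $L_I-2$ consecutive open averaging windows of \eqref{eq:grid}, say those of $y_i,\dots,y_j$. Then $j-i\ge L_I-3$ and $y_i,y_j\in I$. Let $V$ be the union of the disjoint intervals $[i,j]$ so obtained. Then $\vol(V)\ge tM-2-3k$ and $\ip q{\one_V}=\sum(y_j-y_i)\le\vol(C)$.
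\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Choose a Lipschitz map $\tilde c$ with $\|\tilde c(x)-c(x)\|_\infty\le\zeta/3$ for all $x$. For a face $F$ of $\Pi$, including $\Pi$ itself, let $\pi_F$ be the orthogonal projection onto the linear space parallel to $F$. If $\dim F>d$, then $\pi_F\tilde c([0,1]^d)$ is a null set in that space, since it is a Lipschitz image of a $d$-dimensional cube. There are finitely many faces. So for almost every $\xi$,
\[
\pi_F(\tilde c(x)+\xi)\ne0\qquad\text{for all $x$ and all $F$ with $\dim F>d$.}
\]
Fix such a $\xi$ with $\|\xi\|_\infty\le\zeta/3$. By compactness, these projections all have Euclidean norm at least some $b>0$. Take $0<\tau<\min\{\zeta/3,b/\sqrt N\}$, and let $z(x)$ minimize $\ip{\tilde c(x)+\xi}z+\frac\tau2\|z\|_2^2$ over $\Pi$.

The point $z(x)$ is the Euclidean projection of $-(\tilde c(x)+\xi)/\tau$ onto $\Pi$, so it is continuous in $x$. By first-order optimality it minimizes $\ip{c'}\cdot$ over $\Pi$, where $c'=\tilde c(x)+\xi+\tau z(x)$ satisfies $\|c'-c(x)\|_\infty\le\zeta$. Let $F$ be the face whose relative interior contains $z(x)$. Then $\pi_Fc'=0$, so $\|\pi_F(\tilde c(x)+\xi)\|_2\le\tau\sqrt N<b$. Hence $\dim F\le d$.
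\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We have $0<h<1$ on $(0,N)$, so $\one_R=z$ on the cells where $z\in\{0,1\}$. Write $\one_R-z=\sum_Jv_J$, with $v_J$ supported on the fractional plateau $J$. Let $\theta$ be the value of $z$ on $J$. Since $h$ is increasing, $R\cap J$ is an initial segment of $J$. If this segment is empty or all of $J$, then $\bv{v_J}$ equals $2\theta$ or $2(1-\theta)$, which is less than $2$. Otherwise the jumps of $v_J$ are $1-\theta$, $-1$ and $\theta$, in this order, and $\bv{v_J}=2$. This proves the first part.

Let $J$ be extremal. We claim that $\bv{z+v_J}<\bv z+2$. This is clear if $\bv{v_J}<2$. Otherwise $v_J$ jumps upward at both ends of $J$, while $z$ jumps downward at one of them, so the triangle inequality is strict. Adding the other $p(z)-1$ terms proves the second part.

For the third part, note that $R(z,h_a)$ meets cell $i$ in $(i-1,i)\cap[0,Nz_i^{1/a})$. These sets increase continuously with $a$. Their union tends to $\{z=1\}$ as $a\to0$ and to $\{z>0\}$ as $a\to\infty$. If $z\in\{0,1\}^N$, every $a$ gives the set $\{z=1\}$, of length $m$. Otherwise $\vol\{z=1\}<m<\vol\{z>0\}$, and some $a$ gives length $m$. The sets are nested, so $R^*(z)$ is unique up to null sets.

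Now let $z^{(l)}\to z$, and write $R_l=R^*(z^{(l)})=R(z^{(l)},h_{a_l})$. It suffices to show that $R_l\to R^*(z)$ along any subsequence on which $a_l\to a\in[0,\infty]$.
\begin{itemize}
\item If $0<a<\infty$, then $R_l\to R(z,h_a)$. This set has length $m$, so it equals $R^*(z)$.
\item If $a=0$, then $\vol(R_l\setminus\{z=1\})\to0$. Since $\vol(R_l)=m\ge\vol\{z=1\}$, we get $R_l\to\{z=1\}$ and $\vol\{z=1\}=m$. So $z\in\{0,1\}^N$, and the limit is $R^*(z)$.
\item If $a=\infty$, then $\vol(\{z>0\}\setminus R_l)\to0$. Since $\vol(R_l)=m\le\vol\{z>0\}$, we get $R_l\to\{z>0\}$ and $\vol\{z>0\}=m$. Again $z\in\{0,1\}^N$, and the limit is $R^*(z)$.\qedhere
\end{itemize}
\end{proof}

\end{document}
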